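\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rems}{Remarks}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\arc}{arc}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{How many types of local neutral aggregation rules\\ are there when ties are allowed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two aggregation rules have the same type if they preserve the same restricted
domains. Polyakov showed that local neutral rules for strict choice from pairs
of $m\geq5$ alternatives, with any number of agents, have four types. We prove
that if ties are allowed, the number $T$ of types of such rules satisfies
$\log_2\log_2T\sim 3^{N+1}/(2\sqrt{\pi N})$, where $N=\binom m2\to\infty$.
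For rules that are also anonymous, the double logarithm is $N^{2+o(1)}$.
For strict choice from sets of a fixed size $r\geq3$, we construct triply
exponentially many types of local rules that are logical in Polyakov's sense,
though not neutral.
\end{abstract}

\section{Introduction}

This paper asks how far the classification of logical aggregation rules in
\cite{Polyakov} can be extended. That classification concerns strict choice
from pairs, and it contains a reduction theorem. Whatever the number of agents
and the finite number $m\geq5$ of alternatives, a local logical rule has
exactly the same invariant sets (restricted domains) as one of four rules for
three agents. One would like a similar list for richer models, above all for
the classical one in which two alternatives may be tied.

We show that no usable list exists. With ties, already for five alternatives,
local neutral rules have more than $2^{2^{15000}}$ different families of
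invariant sets. Our main result gives the asymptotics of the double logarithm
of this number, including the constant. We also show that anonymity removes
exactly one level of exponentiation, and that the reduction of logical rules
to a bounded list fails for strict choice from larger sets, a model discussed
at the end of \cite{Polyakov}. The lower bounds come from explicit rules. The
matching upper bound combines the theory of minimal clones with a count of
almost monotone sets.

\section{General setting}

Let $A$ be a finite set of $m\geq3$ alternatives, and let $[A]^r$ be the set
of its $r$-element subsets (\emph{menus}). In the model $\mathfrak C_r(A)$ of
\emph{strict choice}, $C$ is the set of all functions $c$ on $B=[A]^r$ with
$c(b)\in b$. In the model $\mathfrak C_2^+(A)$ of \emph{choice with ties}, $C$
is the set of all functions $c$ on $B=[A]^2$ with
$\emptyset\neq c(b)\subseteq b$. A permutation $\sigma$ of $A$ acts on $C$ by
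$c_\sigma(b)=\sigma^{-1}(c(\sigma(b)))$, so both are models of individual
choice in the sense of \cite[Definition~1]{Polyakov}. A function $c\in C$ is
\emph{rational} if it selects the best elements of a linear order (of a weak
order, in the model with ties). A set $D\subseteq C$ is rational if all its
members are.

An \emph{aggregation rule} is a map $f:C^n\to C$, for any $n\geq1$, such that
$f(c,\ldots,c)=c$. Its arguments are \emph{ballots}, and together they form a
\emph{profile}. A rule is
\begin{enumerate}
\item \emph{local} if $f(c^1,\ldots,c^n)(b)$ is determined by $b$ and
$c^1(b),\ldots,c^n(b)$;
\item \emph{neutral} if
$f(c^1_\sigma,\ldots,c^n_\sigma)=f(c^1,\ldots,c^n)_\sigma$ for all $\sigma$;
\item \emph{anonymous} if it is symmetric in its arguments;
\item \emph{dictatorial} if it is a projection.
\end{enumerate}

\begin{definition}
A rule $f$ \emph{preserves} $D\subseteq C$ if $f(D^n)\subseteq D$. The
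\emph{type} of $f$ is the family $\Inv f$ of all sets that it preserves.
\end{definition}

Rules of the same type are called invariantly equivalent in \cite{Polyakov}.
The next definition also comes from that paper.

\begin{definition}
A set $D\subseteq C$ is \emph{trivial} if it is empty or consists of all
functions with prescribed values on some set of menus. A rule is
\emph{logical} if, for some nontrivial $D$, it preserves
$\{d_\sigma:d\in D\}$ for every permutation $\sigma$ of $A$.
\end{definition}

Theorem~1 of \cite{Polyakov} says that, for $\mathfrak C_2(A)$ with $m\geq5$,
a local rule is logical if and only if it is neutral, and that such rules have
four types. Its proof follows the clone approach of Shelah \cite{Shelah} and
rests on Post's description of Boolean clones. (A \emph{clone} is a set of
operations that contains the projections and is closed under composition. See
also \cite{SX} for its use in aggregation.)

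On three or more values there is a continuum of clones \cite{JM}; for
self-dual operations see \cite{DH}. It is therefore to be expected that the
number of types grows with $m$ once ties are allowed. These results do not
determine the rate, because for fixed $m$ a type records only relations of one
arity. The closest counting results known to us concern clones with a
near-unanimity operation \cite{ZM}, algebras with few invariant relations
\cite{BIMMVW}, and the Boolean cube. In the $N$-cube, both the down-sets
\cite{Kleitman} and the sets closed under conjunction \cite{Alekseev} number
$2^{(1+o(1))\binom N{\lfloor N/2\rfloor}}$. We need a bound of this last kind
on three values, valid for all non-dictatorial local neutral rules at once.

\section{The case of ties: Locality $+$ Neutrality $\not\Rightarrow$ Reduction}

Consider $\mathfrak C_2^+(A)$, and put $N=\binom m2$ and $V=\{-1,0,1\}$. Fix a
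linear order on $A$. For $b=\{a,a'\}$ with $a<a'$, encode the choices $\{a\}$,
$b$, $\{a'\}$ by $1,0,-1$, as in \cite{May}. This identifies $C$ with $V^N$.
We view a profile as a matrix whose rows are the ballots. An operation
$g:V^n\to V$ is \emph{idempotent} if $g(v,\ldots,v)=v$ for all $v\in V$, and
\emph{odd} if $g(-u)=-g(u)$ for all $u\in V^n$.

\begin{prop}\label{rep}
The local neutral rules for $\mathfrak C_2^+(A)$ are exactly the rules that
apply one odd idempotent operation to every column of the profile. All of them
are logical, and this is witnessed by rational sets.
\end{prop}

\begin{proof}
A local rule applies an idempotent operation $g_b$ to the column $b$. We have
$c_\sigma(b)=\varepsilon c(\sigma(b))$, where $\varepsilon=1$ if $\sigma$ is
increasing on $b$ and $\varepsilon=-1$ otherwise. So neutrality means that
$g_b(\varepsilon u)=\varepsilon g_{\sigma(b)}(u)$ for all $b,\sigma,u$. Since
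$\sigma(b)$ and $\varepsilon$ can be chosen independently, this says that all
$g_b$ are equal to one odd operation $g$.

For $a\in A$, let $D_a$ consist of the three weak orders in which all
alternatives other than $a$ are tied. Then $D_a=\{-x,0,x\}$ for a vector $x$
with $m-1\geq2$ nonzero coordinates, and $g(u_1x,\ldots,u_nx)=g(u)x$. Thus
each $D_a$ is preserved. It is nontrivial, because the members of a trivial
three-element set differ in only one coordinate.
\end{proof}

Let $T(m)$ be the number of types of local neutral rules for
$\mathfrak C_2^+(A)$. Let $T_{\rm rat}(m)$ be the number of distinct families
$\{D\in\Inv f: D\text{ is rational}\}$ for the same rules $f$. Let $U(m)$ be
the number of sets $D\subseteq C$ preserved by at least one non-dictatorial
local neutral rule. Put
$$
w_N=\max_k\binom Nk2^k .
$$
By Stirling's formula, $w_N\sim 3^{N+1}/(2\sqrt{\pi N})$.

\begin{theorem}\label{main}
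With $N=\binom m2$, the following statements hold.
\begin{enumerate}
\item As $m\to\infty$, both $\log_2\log_2T(m)$ and $\log_2U(m)$ are equal to
$$
\bigl(1+O(N^{-1/6}\log N)\bigr)\,w_N\ \sim\ \frac{3^{N+1}}{2\sqrt{\pi N}}.
$$
\item As $m\to\infty$,
$\ \log_2\log_2T_{\rm rat}(m)\geq(1-o(1))\,w_{\lfloor m/2\rfloor}$.
\item $T(5)>2^{2^{15000}}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{anon}
Let $T_{\rm an}(m)$ be the number of types of anonymous local neutral rules
for $\mathfrak C_2^+(A)$. There are constants $c_1,c_2>0$ such that, for all
large $m$,
$$
c_1m^4\leq\log_2\log_2T_{\rm an}(m)\leq c_2m^4\log m .
$$
\end{theorem}

\begin{theorem}\label{menus}
Fix $r\geq3$, and let $T_r(m)$ be the number of types of local logical rules,
not necessarily neutral, for $\mathfrak C_r(A)$. For all large $m$, with
$N=\binom mr$,
$$
\frac{r^N}{3rN}\leq\log_2\log_2T_r(m)\leq r^N .
$$
\end{theorem}

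\begin{rems}~
\begin{enumerate}
\item The type of a non-dictatorial local neutral rule is a subfamily of the
$U(m)$ available sets, so $T(m)\leq2^{U(m)}+1$. Theorem~\ref{main} says that
$T(m)=2^{U(m)^{1-o(1)}}$. In fact we find $U(m)^{1-o(1)}$ domains such that
one can prescribe arbitrarily which of them the rule preserves.
\item Without ties, every non-dictatorial type of a local neutral rule is
obtained by intersection from the types of two rules, majority and parity
\cite{Polyakov}. With ties, a list of rules with this property must have at
least $\log_2(T(m)-1)=2^{(1-o(1))w_N}$ members.
\item By Proposition~\ref{rep}, the lower bounds of Theorems~\ref{main} and
\ref{anon} apply to logical rules. The upper bounds are asserted only for
neutral rules, which now form a smaller class. For example, let the first
agent decide everything, except that the second agent breaks the first
agent's ties on one fixed pair. This rule is not neutral, but it preserves the
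set of all linear orders.
\end{enumerate}
\end{rems}

\section{Down-sets, clones and the proof of Theorem \ref{main}}

In this section $N\geq3$ is any integer, $[N]=\{1,\ldots,N\}$, $w=w_N$ and
$Q=3^N$. Operations on $V$ act on $V^N$ coordinatewise. For $x\in V^N$, let
$|x|$ be the number of nonzero coordinates, and let $x^{e\to v}$ be the result
of replacing the coordinate $x_e$ by $v$. Put $\one=(1,\ldots,1)$ and
$t^e=\one^{e\to0}$. Write $x\preceq y$ if $x_e\in\{0,y_e\}$ for all $e$. A
\emph{down-set} is a set closed downwards under $\preceq$.

We start with the lower bound. The first observation is standard and holds on
any set of values.

\begin{prop}\label{star}
For idempotent operations $g$ and $h$ of arities $n$ and $l$, put
$$
g*h=g\bigl(h(x_{11},\ldots,x_{1l}),\ldots,h(x_{n1},\ldots,x_{nl})\bigr).
$$
Then $g*h$ is idempotent, it is odd if $g$ and $h$ are, and
$\Inv(g*h)=\Inv g\cap\Inv h$.
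\end{prop}

\begin{proof}
The operation $g*h$ is a composition of $g$ and $h$. Conversely, the
substitutions $x_{ij}=x_i$ and $x_{ij}=x_j$ turn it into $g$ and $h$.
\end{proof}

The next operations vanish outside a chosen set of tuples, a device that goes
back to \cite{JM}.

\begin{definition}
Let $\Sigma\subseteq V^n$ be a set of nonconstant tuples with
$\Sigma\cap(-\Sigma)=\emptyset$. The odd idempotent operation $g_\Sigma$ takes
the value $1$ on $\Sigma\cup\{(1,\ldots,1)\}$, the value $-1$ on the negatives
of these tuples, and the value $0$ elsewhere.
\end{definition}

A \emph{copy} of $D\subseteq V^N$ is its image under one of the $2^NN!$ maps
that permute the coordinates and change the signs of some of them.

\begin{prop}\label{detect}
Let $D\subseteq V^N$ contain $t^1,\ldots,t^N$ but not $\one$. There is an odd
idempotent operation that does not preserve $D$, but preserves every down-set
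containing no copy of $D$.
\end{prop}

\begin{proof}
Index the agents by the elements of $D$. Put $u_e=(x_e)_{x\in D}$ and
$\Sigma=\{u_1,\ldots,u_N\}$. The entries of $u_e$ at the agents
$t^1,\ldots,t^N$ are one zero and $N-1$ ones. Hence $u_e$ is nonconstant and
$\Sigma\cap(-\Sigma)=\emptyset$. If each agent $x$ casts the ballot $x$, then
$g_\Sigma$ returns $\one\notin D$.

Now let $E$ be a down-set, and suppose that ballots $y^x\in E$, $x\in D$, give
an outcome $z\notin E$. Let $J$ be the set of those $j$ for which $z_j\neq0$
and column $j$ is nonconstant. For $j\in J$, this column equals
$z_ju_{\varphi(j)}$ for some $\varphi(j)\in[N]$.

Suppose that some $e$ lies outside $\varphi(J)$. Then the ballot of the agent
$t^e$ agrees with $z$ on $J$, and it also agrees with $z$ on all constant
columns. So it lies above $z$, which gives $z\in E$, a contradiction.
Therefore $\varphi(J)=[N]$, so $J=[N]$ and $\varphi$ is a permutation. The
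ballots $y^x=(z_jx_{\varphi(j)})_{j\in[N]}$ then form a copy of $D$ in $E$.
\end{proof}

\begin{prop}\label{lower}
Let $k=\lfloor(2N+2)/3\rfloor$ and $\ell=\binom Nk(2^k-1)$. There is a family
$\mathscr D$ of at least
$$
M=\frac{2^\ell}{(\ell+1)\,2^NN!}
$$
subsets of $V^N$ such that every subfamily of $\mathscr D$ equals
$\mathscr D\cap\Inv g$ for some odd idempotent $g$.
\end{prop}

\begin{proof}
Let $L$ be the set of the $\ell$ vectors with $|x|=k$ and at least one
coordinate $-1$. For each $H\subseteq L$ of size $\lfloor\ell/2\rfloor$, the
set
$$
\{x:|x|<k\}\ \cup\ \bigl(\{0,1\}^N\setminus\{\one\}\bigr)\ \cup\ H
$$
is a down-set that contains all $t^e$ and omits $\one$. There are at least
$2^\ell/(\ell+1)$ such sets. Choose at least $M$ of them, no two of which are
copies of each other, and call this family $\mathscr D$. Its members have the
same size, so none contains a copy of another. By Proposition~\ref{detect},
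for each $D\in\mathscr D$ some operation preserves all members of $\mathscr D$
except $D$. Combining these operations by Proposition~\ref{star} gives every
proper subfamily, and a projection gives $\mathscr D$ itself.
\end{proof}

We turn to the upper bound. We first show that every non-dictatorial rule
generates an operation of one of two kinds.

\begin{definition}
A ternary operation $s$ on $V$ is a \emph{Mal'tsev operation} if
$s(x,y,y)=s(y,y,x)=x$ for all $x,y$. It is a \emph{shift} if, for some
enumeration $\alpha,\beta,\gamma$ of $V$,
\begin{equation}\label{shift}
s(\beta,\alpha,\beta)=\beta,\qquad s(\gamma,\gamma,\alpha)=\gamma,\qquad
s(\alpha,\beta,\gamma)\neq\alpha .
\end{equation}
\end{definition}

We use the following case of Rosenberg's theorem on minimal clones
\cite{Rosenberg}; see also \cite{Csakany}.

\begin{fact}\label{ros}
If a clone of idempotent operations on a three-element set contains a
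non-projection, then it contains a non-projection of one of the following
kinds: a binary operation; a Mal'tsev operation; a majority operation, that
is, one with $s(x,x,y)=s(x,y,x)=s(y,x,x)=x$; a ternary semiprojection, that
is, one with $s(x,y,z)=x$ whenever two of the arguments coincide.
\end{fact}

\begin{prop}\label{dich}
The clone generated by an odd idempotent non-projection on $V$ contains a
Mal'tsev operation or a shift.
\end{prop}

\begin{proof}
All members of the clone are odd and idempotent. Apply Fact~\ref{ros}. A
semiprojection that is not a projection is a shift. A majority operation $s$
satisfies the first two conditions of \eqref{shift} for every enumeration, and
$s(1,-1,0)$ differs from $1$ or from $-1$. So $s(x,y,z)$ or $s(y,x,z)$ is a
shift.

It remains to consider a binary non-projection $h$. If
\begin{equation}\label{bin}
h(\beta,\alpha)=\beta\quad\text{and}\quad h(\alpha,\beta)\neq\alpha
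\qquad\text{for some }\alpha\neq\beta,
\end{equation}
then $s(x,y,z)=h(x,y)$ is a shift. Assume that \eqref{bin} fails for both
$h(x,y)$ and $h(y,x)$. Taking $\{\alpha,\beta\}=\{0,1\}$, we obtain
$$
h(1,0)=1\Leftrightarrow h(0,1)=0,\qquad h(0,1)=1\Leftrightarrow h(1,0)=0 .
$$
After exchanging the arguments of $h$ if necessary, two cases remain.

Case 1: $h(1,0)=1$ and $h(0,1)=0$. Since $h$ is odd and is not the first
projection, $h(1,-1)\in\{0,-1\}$. For $s(x,y,z)=h(x,h(y,z))$ we have
$$
s(-1,1,-1)=-1,\qquad s(0,0,1)=0,\qquad s(1,-1,0)=h(1,-1)\neq1 .
$$
So $s$ is a shift.

Case 2: $h(1,0)=h(0,1)=-1$. Exchanging the arguments changes the sign of
$h(1,-1)$, so we may assume that $h(1,-1)\in\{0,1\}$. If $h(1,-1)=0$, then
$h(x,y)\equiv-x-y\pmod3$, and $h(y,h(x,z))\equiv x-y+z$ is a Mal'tsev
operation. If $h(1,-1)=1$, then $h'(x,y)=h(x,h(x,y))$ has
$h'(1,0)=h'(0,1)=1$, so $h'$ satisfies \eqref{bin}.
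\end{proof}

Mal'tsev operations have few invariant sets. This is known
\cite{BD,BIMMVW}, and we recall the argument of Bulatov and Dalmau.

\begin{prop}\label{mal}
A Mal'tsev operation $s$ preserves at most $2^{O(N^2)}$ subsets of $V^N$.
\end{prop}

\begin{proof}
Let $D\neq\emptyset$ be preserved. For each $(e,v,v')\in[N]\times V^2$ choose,
if possible, $x,y\in D$ that agree on the coordinates before $e$ and have
$x_e=v$, $y_e=v'$. Let $D'\subseteq D$ be the closure under $s$ of the chosen
vectors. It is nonempty. Suppose that $z\in D'$ agrees with $d\in D$ before
$e$. Then a pair $x,y$ was chosen for $(e,z_e,d_e)$, and $s(z,x,y)\in D'$
agrees with $d$ up to and including $e$. By induction $D'=D$. Thus $D$ is
determined by at most $18N$ vectors.
\end{proof}

A shift forces its invariant sets to be almost closed under a change of one
coordinate. Define two digraphs on $V^N$. For each $x$ and each $e$ with
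$x_e\neq0$, the digraph $\Gamma_0$ has an arc from $x$ to $x^{e\to0}$, and
$\Gamma_1$ has an arc from $x$ to $x^{e\to-x_e}$. Let $\arc(X,Y)$ be the
number of arcs from $X$ to $Y$, and let $\overline X=V^N\setminus X$. Call $D$
\emph{almost closed} in the digraph if $\arc(D,\overline D)\leq4Q$.

\begin{prop}\label{exits}
If an odd idempotent shift $s$ preserves $D$, then $D$ or $\overline D$ is
almost closed in $\Gamma_0$ or in $\Gamma_1$.
\end{prop}

\begin{proof}
Take $\alpha,\beta,\gamma$ from \eqref{shift}, and put
$\alpha'=s(\alpha,\beta,\gamma)$. Let $P$ be the set of pairs $(x,e)$ with
$x\in D$ and $x_e=\alpha$. For $v\in\{\beta,\gamma\}$, call $(x,e)\in P$
\emph{$v$-isolated} if no other pair has the same image under the map
$P\to V^N$, $(x,e)\mapsto x^{e\to v}$. At most $Q$ pairs are $v$-isolated.

Let $(x,e)\in P$ be neither $\beta$-isolated nor $\gamma$-isolated. Then
$y^{i\to\beta}=x^{e\to\beta}$ and $z^{j\to\gamma}=x^{e\to\gamma}$ for some
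pairs $(y,i),(z,j)\in P$ different from $(x,e)$. Necessarily $i,j\neq e$.
Hence $x_i=\beta$ and $x_j=\gamma$, so $i\neq j$. The columns $e,i,j$ of the
profile $(x,y,z)$ are
$$
(\alpha,\beta,\gamma),\qquad(\beta,\alpha,\beta),\qquad(\gamma,\gamma,\alpha),
$$
and all its other columns are constant. Therefore
$x^{e\to\alpha'}=s(x,y,z)\in D$.

So there are at most $2Q$ ways to leave $D$ by changing one coordinate from
$\alpha$ to $\alpha'$. Since $s$ is odd, the same holds for changes from
$-\alpha$ to $-\alpha'$. If $\alpha'=0$, then $D$ is almost closed in
$\Gamma_0$. If $\alpha=0$, then $\overline D$ is almost closed in $\Gamma_0$.
Otherwise $\alpha'=-\alpha$, and $D$ is almost closed in $\Gamma_1$.
\end{proof}

It remains to count almost closed sets. We describe such a set approximately
by a small sample, in the spirit of the work on Dedekind's problem
\cite{Kleitman,Sapozhenko}.

\begin{prop}\label{count}
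In each of $\Gamma_0$ and $\Gamma_1$, the number of almost closed sets is at
most $2^{(1+O(N^{-1/6}\log N))w}$.
\end{prop}

\begin{proof}
Let $N$ be large, and recall that $Q=\Theta(w\sqrt N)$. All implied constants
are absolute. Call a set \emph{small} if its size is
$O(wN^{-1/6})=O(QN^{-2/3})$. The usual estimate for binomial coefficients
shows that there are $2^{O(wN^{-1/6}\log N)}$ small sets.

Call $x$ \emph{typical} if $\bigl||x|-2N/3\bigr|\leq N^{2/3}$. By Hoeffding's
inequality there are at most $2Q\exp(-2N^{1/3})$ other vectors, and so they
form a small set. The out-degree of $x$ is $|x|$. Its in-degree is $2(N-|x|)$
in $\Gamma_0$ and $|x|$ in $\Gamma_1$.

Every $X\subseteq V^N$ satisfies
\begin{equation}\label{flux}
\arc(\overline X,X)\leq\arc(X,\overline X)+(2N/3+1)\,w .
\end{equation}
In $\Gamma_1$ the two numbers of arcs are equal. In $\Gamma_0$ their
difference is $\sum_{x\in X}(2N-3|x|)$. This sum is largest for
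$X=\{x:|x|\leq j\}$ with $j=\lfloor2N/3\rfloor$. No arc leaves that set, and
$(j+1)\binom N{j+1}2^{j+1}\leq(2N/3+1)w$ arcs enter it. This proves
\eqref{flux}.

Let $D$ be almost closed. For $x\in D$, let $u(x)$ be the number of
in-neighbours of $x$ in $D$. A typical $x\in D$ with $u(x)<N/3$ receives at
least $N/4$ arcs from $\overline D$, while $\arc(\overline D,D)=O(Nw)$ by
\eqref{flux}. Hence only $O(w)$ elements of $D$ have $u(x)<N/3$.

Choose $R\subseteq D$ at random, including each element independently with
probability $p=N^{-2/3}$. Let $R^+$ be the set of out-neighbours of $R$, and
put $S=R^+\cap D$. The expected sizes of $R$ and $R^+\setminus D$ are at most
$pQ$ and $4pQ$. Since $u(1-p)^u\leq1/p$ for all $u\geq0$, the expectation of
$\arc(D,D\setminus S)$ is
$$
\sum_{x\in D}u(x)(1-p)^{u(x)}\leq O(w/p)+2NQ\exp(-pN/3)=O(wN^{2/3}).
$$
By Markov's inequality, we can fix $R$ so that each of these three quantities
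is at most four times its bound. Then $R$ and $R^+\setminus D$ are small, they
determine $S$, and
\begin{equation}\label{leak}
\arc(D,\overline S)\leq4Q+\arc(D,D\setminus S)=O(wN^{2/3}).
\end{equation}

Let $F$ be the set of vectors outside $S$ that have at least $2N/3-N^{5/6}$
out-neighbours in $S$. It is determined by $S$. Since $S\subseteq D$,
\eqref{flux} and \eqref{leak} give
$\arc(\overline S,S)\leq(2N/3+O(N^{2/3}))w$. Therefore
$$
|F|\leq\bigl(1+O(N^{-1/6})\bigr)w .
$$
A typical vector in $D\setminus(S\cup F)$ has at least $N^{5/6}-N^{2/3}$
out-neighbours in $\overline S$. By \eqref{leak}, the set
$D\setminus(S\cup F)$ is small.

Thus $D$ is determined by the three small sets $R$, $R^+\setminus D$,
$D\setminus(S\cup F)$ and by the subset $D\cap F$ of $F$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A set preserved by an operation is preserved by the clone that it generates,
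and there are finitely many ternary operations on $V$. So
Propositions~\ref{rep} and \ref{dich}--\ref{count} give
$$
\log_2U(m)\leq\bigl(1+O(N^{-1/6}\log N)\bigr)w .
$$
The value of $k$ in Proposition~\ref{lower} maximizes $\binom Nk2^k$, so
$\log_2M=(1-2^{-k})w-O(N\log N)$. The first statement now follows from
$2^M\leq T(m)\leq2^{U(m)}+1$.

For the second statement, split $A$ into $\lfloor m/2\rfloor$ pairs and at
most one singleton, and rank these blocks strictly in a fixed order. Any
comparisons inside the pairs complete this ranking to a weak order. This
embeds $V^{\lfloor m/2\rfloor}$ into the rational part of $V^N$, with all
other coordinates constant. An idempotent operation preserves a set if and
only if it preserves its image. It remains to apply Proposition~\ref{lower} in
dimension $\lfloor m/2\rfloor$.

For $m=5$ we have $N=10$, $k=7$ and $\ell=15240$. Since $\ell+1<2^{14}$ and
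$2^{10}\,10!<2^{32}$, we get $M>2^{15194}$.
\end{proof}

\section{Anonymity, larger menus and the proofs of Theorems \ref{anon} and \ref{menus}}

\begin{proof}[Proof of the upper bound in Theorem \ref{anon}]
We use the exchange argument of Eisenbrand and Shmonin \cite{ES}. The
\emph{tally} of a collection of ballots records how often each value occurs in
each column. For an anonymous local rule it determines the outcome.

Suppose that a profile contains $s$ distinct ballots, where $2^s>(s+1)^{3N}$.
Two different subsets of these ballots have the same tally. Removing their
intersection, we get disjoint nonempty sets $X_1,X_2$ with the same tally, and
hence of the same size. Replace one occurrence of each member of $X_1$ by the
members of $X_2$, and repeat until some member of $X_1$ disappears. The
outcome is unchanged, and the number of distinct ballots has decreased.

So the same outcome is attained using at most $s_0=O(N\log N)$ of the original
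ballots. The type of the rule is therefore determined by the set of pairs
$(X,z)$ such that $|X|\leq s_0$ and $z$ is the outcome of a profile with
ballots in $X$. There are $2^{O(N^2\log N)}$ possible pairs.
\end{proof}

An anonymous rule cannot recognize the columns of a domain, as the rule in
Proposition~\ref{detect} does. We encode them in the numbers of votes instead.

\begin{proof}[Proof of the lower bound in Theorem \ref{anon}]
Let $N$ be large. Put $h=\lfloor N/3\rfloor$, $J=\{h+2,\ldots,N\}$ and
$k=2+\lceil|J|/2\rceil$. A \emph{scheme} is a sequence $H=(H_1,\ldots,H_h)$ of
$k$-element sets with union $[N]$ and with $H_i\setminus J=\{i,h+1\}$. Two
such sets suffice to cover $J$, and the others can then be chosen freely. So
there are $2^{\Omega(N^2)}$ schemes.

Write $H\to H'$ if there are a map $\varphi:[N]\to[N]$ and a permutation
$\rho$ of $[h]$ such that $H'_i=\varphi^{-1}(H_{\rho(i)})$ for all $i$. This
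digraph has out-degrees at most $\Delta=h!\,N^N=2^{O(N\log N)}$. So it has an
independent set containing at least a fraction $1/(2\Delta+1)$ of the
vertices, loops being ignored. We obtain a family $\mathscr H$ of
$2^{\Omega(N^2)}$ schemes with no arrow between distinct members.

Let $v(X)$ be the vector equal to $-1$ on $X$ and to $1$ elsewhere. For
$H\in\mathscr H$, let $D_H$ be the down-set with the \emph{generators}
$t^1,\ldots,t^N$, $v(H_1),\ldots,v(H_h)$. It omits $\one$. Given
$\mathscr S\subseteq\mathscr H$, we construct an anonymous rule that preserves
$D_H$ exactly when $H\notin\mathscr S$. This gives
$T_{\rm an}(m)\geq2^{|\mathscr H|}$, as required.

\emph{The rule.} Let $\omega_{H,i}$, for $H\in\mathscr H$ and $i\in[h]$, be
distinct powers of $N+1$. They satisfy no nontrivial linear relation with
integer coefficients in $[-N,N]$. Put
$q_{H,e}=\sum_{i:\,e\in H_i}\omega_{H,i}$. Fix an integer
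$Z>Nk\max_{H,e}q_{H,e}$, and let $n=NZ$. For $q$ among the numbers $q_{H,e}$,
a \emph{$q$-column} is a tuple in $V^n$ with exactly $kq$ entries $-1$ and
exactly $Z-q$ zeros. It has fewer than $Z/N$ entries $-1$, and fewer than
$Z+Z/N<n/2$ entries different from $1$. Let $\Sigma$ consist of all
$q_{H,e}$-columns with $H\in\mathscr S$ and $e\in[N]$. Then $g_\Sigma$ is well
defined and anonymous.

For $H\in\mathscr S$, take $k\omega_{H,i}$ ballots $v(H_i)$ for each $i$, and
$Z-q_{H,e}$ ballots $t^e$ for each $e$. Since
$\sum_eq_{H,e}=k\sum_i\omega_{H,i}$, this makes $n$ ballots. Column $e$ is a
$q_{H,e}$-column, so the outcome is $\one\notin D_H$.

Conversely, let $H'\in\mathscr H$, and let a profile from $D_{H'}$ have an
outcome $z\notin D_{H'}$. We show in three steps that $H'\in\mathscr S$.

\emph{Step 1: $z=\one$, and no column is constant.} Fix $e$. Discard the
ballots $y$ for which $y_e=-z_e\neq0$, and those for which $y_j\neq z_j$ and
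$z_j\neq0$ for some $j\neq e$. Fewer than $Z/N+(N-1)(Z+Z/N)=n$ ballots are
discarded. A remaining ballot $y$ satisfies $z^{e\to0}\preceq y$ but
$z\not\preceq y$. Hence $z^{e\to0}\in D_{H'}$, $z_e\neq0$ and $y_e=0$. In
particular, column $e$ is not constant. This holds for every $e$.

A generator $v(H'_i)$ lies above $z^{e\to0}$ for at most one $e$, since
otherwise it equals $z$. So for at least $N-h\geq2$ values of $e$, the vector
$z^{e\to0}$ lies below one of $t^1,\ldots,t^N$, and thus equals $t^e$. It
follows that $z=\one$. Consequently each column $j$ is a $q_j$-column, where
$q_j=q_{G(j),\varphi(j)}$ for some $G(j)\in\mathscr S$ and
$\varphi(j)\in[N]$.

\emph{Step 2: all ballots are generators.} Give each zero the weight $1$, each
entry $-1$ the weight $1/k$, and each entry $1$ the weight $0$. Every column
has weight $Z$, so the profile has weight $n$. Every generator of $D_{H'}$ has
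weight $1$, and every other element has greater weight. This proves the claim.
The only generator with $-1$ in position $i\in[h]$ is $v(H'_i)$, so it occurs
$kq_i$ times. Therefore
\begin{equation}\label{lin}
q_j=\sum_{i\in[h]:\ j\in H'_i}q_i\qquad\text{for all }j\in[N].
\end{equation}

\emph{Step 3: decoding.} Put
$X_{H,l}=\{j:G(j)=H,\ \varphi(j)\in H_l\}$. The vector $(q_j)_{j\in[N]}$ is
the sum of the indicator vectors of these sets with the coefficients
$\omega_{H,l}$. By the choice of the coefficients, each indicator vector
satisfies the system \eqref{lin} separately. The equation for $j=h+1$ shows
that $X_{H,l}$ contains at most one element of $[h]$. The whole system then
shows that $X_{H,l}$ is empty or is one of the sets $H'_i$.

The sets $X_{H,l}$ cover $[N]$, because every scheme does. Each nonempty one
contains $h+1$, so $G$ is constant, say equal to $H\in\mathscr S$. An element
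$i\in[h]$ belongs to no member of $H'$ other than $H'_i$. Hence all $h$
distinct sets $H'_i$ occur among the $h$ sets $X_{H,l}=\varphi^{-1}(H_l)$.
This means that $H\to H'$, and so $H'=H\in\mathscr S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{menus}]
Here $N=\binom mr$ and $|C|=r^N$, which gives the upper bound. Fix a linear
order on $A$, and identify each menu with $W=\{0,\ldots,r-1\}$ in increasing
order. Then $C=W^N$. Down-sets now refer to the product order, and $\one$ and
$t^e$ are defined as before.

Let $Y$ be the set of vectors with some coordinate $0$ and some coordinate at
least $2$. For large $N$ we have $|Y|\geq r^N-(r-1)^N-2^N\geq r^N/2$. So for
some $k>2$, the set $L=\{x\in Y:\sum_ex_e=k\}$ has size
$\ell\geq r^N/(2rN)$. Consider the down-sets
$$
D=\Bigl\{x\in Y:\sum\nolimits_ex_e<k\Bigr\}\ \cup\
\bigl(\{0,1\}^N\setminus\{\one\}\bigr)\ \cup\ H,
\qquad H\subseteq L,\quad|H|=\lfloor\ell/2\rfloor .
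$$
Each column $u_e=(x_e)_{x\in D}$ contains $0$, $1$ and $2$. Let $g_D$ take the
value $1$ on $u_1,\ldots,u_N$ and return the minimum of every other tuple.
This operation is idempotent, and it does not preserve $D$.

Suppose that a profile from a down-set $E$ has an outcome $z\notin E$ under
$g_D$. If some $u_e$ is not among its columns, then the ballot of the agent
$t^e$ lies above $z$, which is impossible. So its columns are
$u_1,\ldots,u_N$ in some order, and $E$ contains the image of $D$ under a
permutation of coordinates. As in Proposition~\ref{lower}, choose
$M\geq2^\ell/((\ell+1)N!)$ sets $D$ that are inequivalent under these
permutations. The $*$-products of the operations $g_D$ give local rules of at
least $2^M-1$ types, and $\log_2M\geq\ell-O(N\log N)$.

It remains to check that these rules are logical. Each of them returns the
minimum on every column with at most two different entries. Let $c,c'$ be the
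choice functions of two linear orders that differ by exchanging the two best
alternatives $a,a'$. They differ exactly on the menus that contain both $a$
and $a'$. On a nonconstant profile from $\{c,c'\}$, the rule selects from all
these menus the same alternative, namely the smaller of $a,a'$ in the fixed
order. So it preserves $\{c,c'\}$. The class of such pairs is closed under
permutations of $A$. Each pair is nontrivial, since the size of a nonempty
trivial set is a power of $r$.
\end{proof}

\section{Concluding remarks}

The four-type theorem of \cite{Polyakov} depends on each menu admitting only
two answers. A third answer, whether a tie or a third alternative, already
gives triply exponentially many types of local logical rules.

Several questions remain open. We have not determined the order of
$\log\log\log T_{\rm rat}(m)$. It is at least a constant multiple of $m$ by
Theorem~\ref{main}, and it is $O(m\log m)$ because there are at most $m^m$
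weak orders. The bounds of Theorem~\ref{anon} differ by a logarithmic factor.
Finally, our constructions do not provide monotonicity, the condition that
additional support never harms an alternative. It would be interesting to know
how many types remain when this condition is added to locality and neutrality.

\end{document}
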